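# On Dynamics as a Substitute for Randomization in Robust Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balseiro, Kim, and Russo (2021) show that, in a broad class of games, a principal who does not know the distribution of a patient agent's shocks minimizes worst-case regret by repeating one single-round mechanism. That mechanism often uses lotteries. We ask whether a principal who cannot randomize can use time instead. For every finite screening problem with money and private values, we determine the long-run minimax regret of deterministic dynamic mechanisms. It is the value of a concave control problem in which nature traces a curve through the simplex of shock distributions. It is attained by letting the agent choose once among fixed calendars of price lists. Without randomization, dynamics can strictly help and point masses need not be the worst case. However, dynamics reduce the regret of the best single calendar by a factor of at most $e$, and this constant is tight. When one good is sold, giving up randomization costs at most $1/(2e)$ over the whole horizon. With three goods, the cost can be linear in the horizon.

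**Keywords:** robust mechanism design • minimax regret • deterministic mechanisms • sequential screening • opaque selling

## 1. Introduction

Platforms often sell lotteries to returning customers. A travel site discounts an unnamed hotel, and a retailer ships a surprise box. A customer can verify that a price list was honored, but he can hardly verify that a coin was fair. A long relationship suggests a substitute: instead of drawing one of two hotels at random, the platform could alternate between them.

Balseiro, Kim, and Russo (2021), henceforth BKR, use the opposite substitution to prove that dynamics are futile. Against an agent with constant preferences, they average the outcomes of a dynamic mechanism over time and obtain a single-round lottery that performs equally well. Can this step be reversed, so that dynamics make randomization unnecessary?

The difficulty is that a schedule can be foreseen. To a customer whose tastes never change, alternation is the same as a coin. A customer whose tastes vary can take the discount on exactly those days when the scheduled hotel suits him. A robust principal must handle both customers, so the reduction to constant preferences fails. We identify what replaces it.

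### 1.1. Contributions

We study the model of BKR with monetary transfers and require the principal's decisions to be deterministic functions of the agent's reports.

First, we characterize the minimax regret per round (Theorem 1). The lower bound holds at every horizon and for arbitrarily adaptive mechanisms. The matching mechanism asks the agent to pick a *calendar*, a fixed sequence of price lists, and never adapts again.

Second, we bound the value of dynamics. The best single calendar has at most $e$ times the optimal long-run regret, and no smaller constant works (Theorem 2). If the single-round problem has a least favorable prior with full support, then dynamics fully replace randomization if and only if a single calendar does (Theorem 3).

Third, we solve two applications in closed form, and we extend the characterization to infinite shock spaces and to a principal who pays for each coin flip. A sublinear number of secret flips turns out to be worthless in the long run.

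### 1.2. Related Work

**1.2.1. Robust Mechanism Design.** The closest work is BKR, which builds on the false dynamics of Baron and Besanko (1984) and the minimax pricing rule of Bergemann and Schlag (2008). BKR show that dynamics can help when their assumptions on the game fail. Our games satisfy those assumptions, and only the class of mechanisms changes. Our optimal mechanisms are sequential screening contracts in the sense of Courty and Li (2000). Worst-case priors indexed by exponential variables appear in Carroll (2017) and Brooks and Du (2021). The proof of Theorem 3 borrows Carroll's idea of reading dual multipliers as the rates of a Markov chain. Our menu construction is an elementary instance of the convexity of solutions to state-constrained Hamilton–Jacobi equations (Alvarez et al. 1997).

**1.2.2. Randomized and Deterministic Mechanisms.** Lotteries raise revenue in multiproduct screening (Thanassoulis 2004, Manelli and Vincent 2007), and Fay and Xie (2008) study their use in practice. A calendar is the temporal counterpart of a mixture of deterministic truthful mechanisms. Such mixtures are known to be weaker than general lotteries (Dobzinski and Dughmi 2013). Chen et al. (2019) remove randomization in Bayesian problems with several agents by using the other agents' types, which a single agent cannot supply. Wang (2025) studies robust selling with finitely many prices in a single round.

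**1.2.3. Hidden Information in Repeated Interactions.** Doval and Smolin (2025) study an agent who learns a fixed hidden state from repeated use of a mechanism, when the distribution of his types is known. Neyman and Okada (2000) and Gossner and Vieille (2002) study repeated zero-sum games with limited randomness, and Section 6 uses their entropy accounting. These papers do not involve screening an agent on his distribution, which is the source of our control problem and of the factor $e$.

## 2. Model

There are $T$ rounds, a finite set $\Theta$ of shocks, and a finite set $X$ of allocations. An outcome $(x,p)\in X\times\mathbb R$ gives the agent $v(\theta,x)-p$ and the principal $p$. A cost or benefit to the principal that depends only on $x$ is covered by measuring values and payments net of it. The null allocation $\emptyset\in X$ has value zero. Let
$$M=\max_{\theta,x}|v(\theta,x)|,\qquad \bar v(\theta)=\max_x v(\theta,x),\qquad \ell(\theta,x)=\bar v(\theta)-v(\theta,x).$$

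The principal commits to a mechanism $A$. In Round 0 the agent privately learns a distribution $F\in\Delta(\Theta)$ and either sends a message or quits with utility zero. In Round $t$ he privately observes an independent shock $\theta_t\sim F$ and sends a message, and an outcome $(x_t,p_t)$ follows. Utilities add across rounds. As in BKR, mechanisms are *incentive compatible*: for each $F$ they recommend an optimal strategy, which the agent follows. A mechanism is *deterministic* if each outcome is a function of the messages sent so far. The agent may still randomize.

A principal who knows $F$ earns $T\,F\cdot\bar v$ by charging $F\cdot\bar v$ per round and letting the agent choose the allocation. Participation rules out earning more. The regret against this benchmark is
$$\operatorname{Regret}(A,F,T)=\operatorname{AgentUtility}(A,F,T)+\mathbb E\sum_{t=1}^T\ell(\theta_t,x_t).\tag{1}$$
Let $\operatorname{Regret}^D(T)=\inf_A\sup_F\operatorname{Regret}(A,F,T)$, where the infimum is over deterministic mechanisms.

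Extend $v$ and $\ell$ linearly to lotteries. A single-round incentive compatible mechanism consists of a rule $x:\Theta\to\Delta(X)$ and utilities $U\in\mathbb R^\Theta$ such that
$$U(\theta')\ge U(\theta)+v(\theta',x(\theta))-v(\theta,x(\theta))\qquad\forall\,\theta,\theta'.\tag{2}$$
Its *profile* is $(U,L)$, where $L(\theta)=\ell(\theta,x(\theta))\ge0$. Let $r^R$ be the minimum of $\max_\theta(U+L)(\theta)$ over profiles with $U\ge0$. By BKR (Theorem 1 and Proposition 8), the minimax regret over all randomized dynamic mechanisms is exactly $Tr^R$.

**Example 1 (Opaque Selling).** A platform sells a night at one of two budget hotels, $a$ and $b$, or at a premium hotel $c$. For a parameter $K\ge1$, the values are:

| Shock | $a$ | $b$ | $c$ |
|---|---|---|---|
| $0$ | $K$ | $K$ | $0$ |
| $1$ | $K+1$ | $K-1$ | $K+3$ |
| $2$ | $K-1$ | $K+1$ | $K+3$ |

Offering $c$ at price $K+3$ and a fair lottery over $a$ and $b$ at price $K$ extracts all surplus, so $r^R=0$. For even $T$, a deterministic mechanism also has zero regret against every point mass: the agent chooses once between $c$ in every round and alternation of $a$ and $b$, at the same prices. Section 4.2 shows that every deterministic mechanism nevertheless has linear worst-case regret.

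## 3. Optimality of Menus of Calendars

### 3.1. Calendars

A *price list* is a nonempty finite set of outcomes from which the agent must pick one. Because participation is decided in Round 0, a list need not contain a free null option. A *calendar* is a sequence of $T$ price lists fixed in advance. In a *menu of calendars*, the agent selects a calendar in Round 0.

Let $\mathcal D$ be the set of profiles whose rule $x$ is deterministic, and let $\mathcal C$ be its convex hull. A profile in $\mathcal D$ is implemented by the list that offers $x(\theta)$ at price $v(\theta,x(\theta))-U(\theta)$ for each $\theta$.

Both sets are invariant under adding a constant to $U$, and (2) implies $\max U-\min U\le2M$. Both therefore become compact when one coordinate of $U$ is fixed. Applying Carathéodory's theorem with that coordinate fixed, and rounding the weights to multiples of $1/T$, gives the following fact.

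**(R)** Every $(U,L)\in\mathcal C$ is within $C_0/T$, in each coordinate, of the average profile of a calendar whose prices have absolute value at most $3M+\|U\|_\infty$. The constant $C_0$ depends only on the game.

Define
$$r^C=\min\Big\{\max_\theta\,(U+L)(\theta):\ (U,L)\in\mathcal C,\ U\ge0\Big\}.$$
Among calendars that every agent accepts, the least worst-case regret lies between $Tr^C$ and $Tr^C+O(1)$. The lower bound follows by testing point masses. The upper bound follows from (R) and a rebate of $C_0/T$ per round.

### 3.2. Main Result

Let $Z=\{d\in\mathbb R^\Theta:\sum_\theta d(\theta)=0\}$. For $F\in\Delta(\Theta)$ and $d\in Z$, set
$$\Lambda(F,d)=\min_{(U,L)\in\mathcal C}\{F\cdot L+d\cdot U\}.$$
This function is continuous and jointly concave. A *curve* is a Lipschitz map $s\mapsto F_s$ from $[0,\infty)$ to $\Delta(\Theta)$. Define
$$r^D=\sup_{\text{curves}}\int_0^\infty e^{-s}\,\Lambda(F_s,\dot F_s)\,ds.\tag{3}$$

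**Theorem 1.** *There is a constant $C$, depending only on the game, such that for every $T$,*
$$Tr^D\le\operatorname{Regret}^D(T)\le Tr^D+C\sqrt T.$$
*The upper bound is attained by a finite menu of calendars.*

The parameter $s$ is not time. Nature draws $s$ once, from the unit exponential distribution, and gives the agent the distribution $F_s$. The term $F_s\cdot L$ is the surplus lost with this agent. The term $\dot F_s\cdot U$ is the marginal rent conceded to all agents farther along the curve.

### 3.3. Proof Sketch for Theorem 1

The theorem follows from four lemmas, proved in Appendix A. The first uses the familiar fact that continuation utilities act as transfers. It shows that, to first order in $F$, every deterministic mechanism looks like a calendar.

**Lemma 1.** *Let $A$ be deterministic and let $V(F)=\operatorname{AgentUtility}(A,F,T)/T$. Then $V$ is Lipschitz on the set of full-support distributions. For each such $F$, there are $(U,L)\in\mathcal C$ and a polynomial $\Phi$ such that:*

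1. *$\Phi\le V$ on $\Delta(\Theta)$ and $\Phi(F)=V(F)$;*
2. *the derivative of $\Phi$ at $F$ in each direction $d\in Z$ is $d\cdot U$;*
3. *$\operatorname{Regret}(A,F,T)\ge T\,(V(F)+F\cdot L)$.*

Integrating along a curve yields the lower bound.

**Lemma 2 (Lower Bound).** *Every deterministic mechanism satisfies $\sup_F\operatorname{Regret}(A,F,T)\ge Tr^D$.*

This bound uses only local incentive constraints between distributions. Such constraints are usually insufficient in multidimensional screening. Here they suffice because the value of (3) is concave in the starting point of the curve, so its tangent planes define a globally incentive compatible menu.

Call a nonempty compact set $\mathcal M\subset\mathcal C$ an *$r$-menu* if, for every $F$, some $(U,L)\in\mathcal M$ satisfies
$$F\cdot U=W(F):=\max_{(U',L')\in\mathcal M}F\cdot U'\ge0,\qquad F\cdot(U+L)\le r.\tag{4}$$

**Lemma 3.** *An $r^D$-menu exists, and it can be chosen so that all of its profiles satisfy $\|U\|_\infty\le3M$.*

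**Lemma 4 (Upper Bound).** *Given an $r$-menu, for each $T$ there is a finite menu of calendars with worst-case regret at most $Tr+O(\sqrt T)$.*

Lemmas 2–4 prove Theorem 1. They also show that $r^D$ is the least $r$ for which an $r$-menu exists.

## 4. Applications

The proofs for this section are in Appendix B.

### 4.1. Dynamic Selling of One Good

Let $X=\{0,1\}$, $\Theta=[0,1]$, and $v(\theta,x)=\theta x$. BKR show that random prices attain the minimax regret $T/e$. The shock space is infinite here, but a direct argument gives the deterministic value at every horizon.

**Proposition 1.** *In this problem,*
$$\operatorname{Regret}^D(T)=T\Big(1+\frac1T\Big)^{-T}\le\frac Te+\frac1{2e}.$$
*It is optimal to post the price $(1+1/T)^{t-1-T}$ in Round $t$.*

A geometric calendar of prices therefore replaces the coin at a bounded total cost.

### 4.2. Opaque Selling

**Proposition 2.** *In Example 1, let $k=K/(K+1)$. Then $r^R=0$, $r^D=ke^{-k}$, and $r^C=k$.*

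For $K=1$, regret per round is $0$ with lotteries, about $0.303$ with deterministic dynamics, and $1/2$ with a single calendar.

The optimal menu is a membership program. The agent pays a fee for a share of discount days, on which the high shocks $1$ and $2$ earn one unit of rent. His value for such a day is his private probability of a high shock. Pricing these days is a robust selling problem of its own, which explains the exponential in Proposition 2.

## 5. The Value of Dynamics Without Randomization

### 5.1. A Tight Bound

**Theorem 2.** *In every game, $\max\{r^R,\ r^C/e\}\le r^D\le r^C$. The constant $e$ cannot be reduced.*

**Proof.** Theorem 1 and the result of BKR give $r^R\le r^D$. A profile attaining $r^C$ is by itself an $r^C$-menu, so $r^D\le r^C$.

By invariance under constants and the minimax theorem,
$$r^C=\min_{(U,L)\in\mathcal C}\Big\{\max_\theta(U+L)(\theta)-\min_\theta U(\theta)\Big\}=\max_{\mu,\nu\in\Delta(\Theta)}\Lambda(\mu,\mu-\nu).$$
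Take maximizers $\mu,\nu$ and let $F_s=(1-\lambda_s)\nu+\lambda_s\mu$, where $\lambda_s=\min\{1,e^{s-1}\}$. For $s<1$ and $(U,L)\in\mathcal C$,
$$F_s\cdot L+\dot F_s\cdot U=(1-\lambda_s)\,\nu\cdot L+\lambda_s\big[\mu\cdot L+(\mu-\nu)\cdot U\big]\ge\lambda_s r^C.$$
For $s>1$, the integrand in (3) is nonnegative. Hence
$$r^D\ge\int_0^1e^{-s}e^{s-1}r^C\,ds=r^C/e.$$
Finally, in Proposition 2, $r^C/r^D=e^k\to e$ as $K\to\infty$. ∎

In particular, if any deterministic mechanisms achieve sublinear regret, then calendars achieve bounded regret.

### 5.2. When Dynamics Replace Randomization

Call $\mu\in\Delta(\Theta)$ *least favorable* if $\mu\cdot(U+L)\ge r^R$ for every profile with $U\ge0$. Such a prior exists by the minimax theorem.

**Theorem 3.** *If some least favorable prior has full support, then $r^D=r^R$ if and only if $r^C=r^R$. Without this hypothesis, it is possible that $r^R=r^D<r^C$.*

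Under the hypothesis, time replaces the coin exactly when some optimal single-round mechanism has the same profile as a mixture of price lists. Otherwise every deterministic mechanism suffers an additional regret that is linear in $T$. The proof is in Appendix C.

## 6. Extensions and Discussion

The proofs for this section are in Appendix D.

• **Costly randomization.** Suppose the principal's only source of randomness is a fair coin, which he flips in secret at a cost of $\beta>0$ per flip. The cost counts toward his regret. Let $H$ denote Shannon entropy in bits. For each solution of (2), add $\beta H(x(\theta))$ to $L(\theta)$, and let $\mathcal C_\beta$ be the convex hull of the resulting pairs. Define $\Lambda_\beta$, $r^D_\beta$, and $r^C_\beta$ using $\mathcal C_\beta$ in place of $\mathcal C$.

**Theorem 4.** *With costly flips, the minimax regret lies between $Tr^D_\beta$ and $Tr^D_\beta+O(\sqrt T)$, and $r^C_\beta/e\le r^D_\beta\le r^C_\beta$. When flips are free:*

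1. *mechanisms that use $o(T)$ expected flips, uniformly in $F$, have worst-case regret at least $Tr^D-o(T)$;*
2. *in Example 1, mechanisms with worst-case regret $o(T)$ use at least $T-o(T)$ expected flips for some $F$.*

Thus, in the worst case, dynamics cannot save any positive fraction of the coin flips in opaque selling.

• **Infinite shock spaces.** The long-run results do not require finitely many shocks.

**Proposition 3.** *Let $\Theta$ be a bounded Borel set of value vectors in $\mathbb R^X$. Define $r^D$ and $r^C$ as the suprema of their values over finite subsets of $\Theta$. Then $\operatorname{Regret}^D(T)/T\to r^D$, the optimal per-round regret of a calendar that every agent accepts tends to $r^C$, and $r^C/e\le r^D\le r^C$.*

• **Correlated shocks.** Under a menu of calendars, the agent's optimal choices and both expected payoffs depend only on the marginal law of each shock. Theorem 1 therefore also holds if nature may choose any process with identical marginals.

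## 7. Conclusion

The futility of dynamics in robust screening depends on free randomization. Without it, one initial choice by the agent can be valuable, further adaptation is asymptotically useless, and the gain over a single calendar is at most a factor of $e$.

Our results use monetary transfers and the ex-ante participation constraint of BKR. We have not treated games without money or participation constraints in every round. We also do not know whether the $\sqrt T$ term in Theorem 1 can be replaced by a constant.

## References

Alvarez O, Lasry J-M, Lions P-L (1997) Convex viscosity solutions and state constraints. *J. Math. Pures Appl.* 76.

Balcan M-F, Blum A, Hartline JD, Mansour Y (2008) Reducing mechanism design to algorithm design via machine learning. *J. Comput. System Sci.* 74.

Balseiro SR, Kim A, Russo D (2021) On the futility of dynamics in robust mechanism design. *Oper. Res.*, doi:10.1287/opre.2021.2122.

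Baron DP, Besanko D (1984) Regulation and information in a continuing relationship. *Inform. Econom. Policy* 1.

Bergemann D, Schlag KH (2008) Pricing without priors. *J. Eur. Econom. Assoc.* 6.

Brooks B, Du S (2021) Optimal auction design with common values: An informationally robust approach. *Econometrica* 89.

Carroll G (2017) Robustness and separation in multidimensional screening. *Econometrica* 85.

Chen Y-C, He W, Li J, Sun Y (2019) Equivalence of stochastic and deterministic mechanisms. *Econometrica* 87.

Courty P, Li H (2000) Sequential screening. *Rev. Econom. Stud.* 67.

Dobzinski S, Dughmi S (2013) On the power of randomization in algorithmic mechanism design. *SIAM J. Comput.* 42.

Doval L, Smolin A (2025) Calibrated mechanism design. arXiv:2512.17858.

Fay S, Xie J (2008) Probabilistic goods: A creative way of selling products and services. *Marketing Sci.* 27.

Gossner O, Vieille N (2002) How to play with a biased coin? *Games Econom. Behav.* 41.

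Han TS, Hoshi M (1997) Interval algorithm for random number generation. *IEEE Trans. Inform. Theory* 43.

Madarász K, Prat A (2017) Sellers with misspecified models. *Rev. Econom. Stud.* 84.

Manelli AM, Vincent DR (2007) Multidimensional mechanism design: Revenue maximization and the multiple-good monopoly. *J. Econom. Theory* 137.

Neyman A, Okada D (2000) Repeated games with bounded entropy. *Games Econom. Behav.* 30.

Thanassoulis J (2004) Haggling over substitutes. *J. Econom. Theory* 117.

Wang S (2025) The power of simple menus in robust selling mechanisms. *Management Sci.*

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 1

Fix $F$ with full support. Conditional on the agent's private randomization, the recommended strategy is pure, and it is almost surely optimal. Choose a realization that is optimal and whose regret is at most $\operatorname{Regret}(A,F,T)$.

Under this pure strategy, $x_t$ is a function of $\theta_{1:t}$, and the agent's total utility is a function $w(\theta_{1:T})$. For each history $h\in\Theta^{t-1}$, define
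$$U_h(\theta)=\mathbb E_F[w\mid\theta_{1:t-1}=h,\ \theta_t=\theta],\qquad L_h(\theta)=\ell(\theta,x_t(h,\theta)).$$
After $h$, an agent with shock $\theta'$ can behave, now and later, as if that shock had been $\theta$. Future shocks are independent of it, so his conditional expected utility would be
$$U_h(\theta)+v(\theta',x_t(h,\theta))-v(\theta,x_t(h,\theta)).$$
The event $(h,\theta')$ has positive probability. Optimality therefore implies (2), and $(U_h,L_h)\in\mathcal D$.

Set
$$(U,L)=\frac1T\sum_{t=1}^T\mathbb E_{h\sim F^{t-1}}(U_h,L_h)\in\mathcal C,\qquad \Phi(G)=\frac1T\sum_{\theta_{1:T}}w(\theta_{1:T})\prod_{t=1}^TG(\theta_t).$$
An agent with distribution $G$ can use the same pure strategy, which proves Part 1. The product rule gives Part 2, and (1) gives Part 3.

The martingale $\mathbb E_F[w\mid\theta_{1:t}]$ has increments $U_h(\theta_t)-F\cdot U_h$, each at most $2M$ in absolute value. Hence $|w-TV(F)|\le2MT$, so $\Phi$ has a Lipschitz constant on the simplex that does not depend on $F$. On full-support distributions, $V$ is the supremum of these polynomials and is therefore Lipschitz. ∎

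### A.2. Proof of Lemma 2

Let $r=\sup_F\operatorname{Regret}(A,F,T)/T$. First take a curve of full-support distributions, and put $g(s)=V(F_s)$. The function $g$ is nonnegative, bounded, and Lipschitz.

For almost every $s$, both $g$ and the curve are differentiable. Apply Lemma 1 at such an $F_s$. The function $s'\mapsto g(s')-\Phi(F_{s'})$ is minimized at $s$, so $g'(s)=\dot F_s\cdot U$. Consequently,
$$r\ge g(s)+F_s\cdot L\ge g(s)-g'(s)+\Lambda(F_s,\dot F_s).$$
Multiply by $e^{-s}$ and integrate. Because $\int_0^\infty e^{-s}(g-g')\,ds=g(0)\ge0$, the value of the curve is at most $r$.

For an arbitrary curve, consider $(1-\epsilon)F_s+\epsilon G$ with $G$ uniform. By concavity and $\Lambda(G,0)\ge0$, its value is at least $1-\epsilon$ times the original value. Let $\epsilon\to0$. ∎

### A.3. Proof of Lemma 3

Let $J(F)$ be the supremum in (3) over curves starting at $F$, so that $r^D=\sup_FJ(F)$. Constant curves give $J\ge0$. Since $(\bar v,0)\in\mathcal D$, we have $\Lambda(F,d)\le d\cdot\bar v$, and integration by parts gives $J\le M$.

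Convex combinations of curves are curves, so $J$ is concave. It is therefore differentiable on a dense subset $S$ of the relative interior of the simplex.

Fix $F\in S$ and $d\in Z$. A curve can move with velocity $d$ on a short interval $[0,\epsilon]$ and then continue arbitrarily, so
$$J(F)\ge\int_0^\epsilon e^{-s}\Lambda(F+sd,d)\,ds+e^{-\epsilon}J(F+\epsilon d).$$
Expanding to first order in $\epsilon$ gives $J(F)\ge\Lambda(F,d)+d\cdot\nabla J(F)$. Thus
$$\sup_{d\in Z}\ \min_{(U,L)\in\mathcal C}\big\{F\cdot L+d\cdot(U+\nabla J(F))\big\}\le J(F).$$
With one coordinate of $U$ fixed, $\mathcal C$ is compact and convex, so the minimax theorem lets us interchange the supremum and the minimum. We obtain $(U_F,L_F)\in\mathcal C$ such that
$$d\cdot U_F=-d\cdot\nabla J(F)\quad\forall d\in Z,\qquad F\cdot L_F\le J(F).$$

Add a constant to $U_F$ so that $F\cdot U_F=r^D-J(F)\in[0,M]$. Then $F\cdot(U_F+L_F)\le r^D$ and $\|U_F\|_\infty\le3M$. For any $G\in S$, concavity gives
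$$G\cdot U_F=r^D-J(F)-(G-F)\cdot\nabla J(F)\le r^D-J(G)=G\cdot U_G.$$

Let $\mathcal M$ be the closure of $\{(U_F,L_F):F\in S\}$. It is compact, and (4) holds with $r=r^D$ at every point of $S$. For any other $F$, take $F_n\to F$ in $S$ and a convergent subsequence of the corresponding profiles. Because $W$ is continuous, the limit satisfies (4). ∎

### A.4. Proof of Lemma 4

Take a finite $1/T$-net of $\mathcal M$ and replace each element by a calendar using (R). Let $\epsilon=(C_0+1)/T$, and let $B$ bound the absolute values of all prices. The bound $B$ does not depend on $T$.

Fix $F$. For a participating strategy, let $u$ and $p$ denote the agent's expected utility and payment per round at these prices. By (4), every such strategy has
$$u\le W(F)+\epsilon,\tag{5}$$
and some strategy has utility $u_0$ and payment $p_0$ with
$$u_0\ge W(F)-\epsilon,\qquad p_0\ge F\cdot\bar v-r-2\epsilon.\tag{6}$$

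We now use the standard discounting argument (Balcan et al. 2008, Madarász and Prat 2017). Put $\eta=\sqrt\epsilon$ and replace each price $\rho$ by $(1-\eta)\rho-\epsilon-\eta B$. The agent's utility becomes $u+\eta p+\epsilon+\eta B$, which is nonnegative for the strategy in (6).

The mechanism is finite, so a best response exists and can be chosen to participate. Recommend it. By (5) and (6), it satisfies $\eta(p-p_0)\ge u_0-u\ge-2\epsilon$. Revenue per round is therefore at least
$$p-\epsilon-2\eta B\ge F\cdot\bar v-r-3\epsilon-(2+2B)\sqrt\epsilon.\qquad∎$$

## Appendix B. Proofs for Section 4

### B.1. Proof of Proposition 1

Suppose a deterministic mechanism has worst-case regret $Tr$. For each point mass $\delta_\theta$, choose a pure best response that pays at least as much as the recommended strategy. Let $N(\theta)\in\{0,\dots,T\}$ be the number of units it buys and $P(\theta)$ its total payment.

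Each $\theta$ can imitate any other or quit. The envelope formula then shows that $N$ is nondecreasing and
$$P(\theta)\le\theta N(\theta)-\int_0^\theta N(z)\,dz=\sum_{j\le N(\theta)}p_j.$$
Here $p_j=\inf\{\theta:N(\theta)\ge j\}$, with $p_j=1$ if this set is empty. In particular, $p_{T+1}=1$.

Letting $\theta\uparrow p_j$ in the regret bound gives
$$p_j\le r+\frac1T\sum_{i<j}p_i,\qquad j=1,\dots,T+1.\tag{7}$$
If $p_j=0$, this holds because $r\ge0$. By induction, $p_j\le r(1+1/T)^{j-1}$, so $r\ge(1+1/T)^{-T}$.

The stated prices satisfy (7) with equality for $r=(1+1/T)^{-T}$. Hence $\theta-T^{-1}\sum_{t:p_t\le\theta}p_t\le r$ for every $\theta$, and averaging over $F$ proves optimality.

The final inequality follows from $(1+1/T)^{T+1/2}\ge e$ and $\sqrt{1+1/T}\le1+1/(2T)$. ∎

### B.2. Proof of Proposition 2

For a profile, write
$$z=\tfrac12(U(1)+U(2))-U(0),\qquad l=\tfrac12(L(1)+L(2)).$$
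Since $v(1,x)+v(2,x)\ge2v(0,x)$ for all $x$, (2) gives $z\ge0$. Every profile in $\mathcal D$ also satisfies
$$L(0)\ge K\quad\text{or}\quad l\ge1\quad\text{or}\quad z\ge1.\tag{8}$$
Indeed, if the first two fail, then shock $0$ receives a budget hotel and both high shocks receive $c$. By (2), $U(1)=U(2)$, and one of these is at least $U(0)+1$.

The following three profiles belong to $\mathcal C$.

- **Discount.** Offer $a$ at $K$ and $c$ at $K+2$. Both high shocks take $c$, so $U=(0,1,1)$ and $L=0$.
- **Exclusion.** Offer $\emptyset$ at $0$ and $c$ at $K+3$. Then $U=0$ and $L=(K,0,0)$.
- **Rotation.** Offer $a$ at $K$ and $c$ at $K+4$. Only shock $2$ takes $c$, so $U=(0,1,-1)$ and $L=(0,2,0)$. Averaging with the mirror-image list gives $U=0$ and $L=(0,1,1)$.

*The value of $r^C$.* Suppose a mixture with $U\ge0$ places weight $q$ on profiles with $L(0)\ge K$. Its regret is at least $Kq$ at shock $0$. By (8), its average regret over shocks $1$ and $2$ is at least $1-q$. Thus $r^C\ge\min_q\max\{Kq,1-q\}=k$. Mixing Discount and Exclusion with weights $k$ and $1-k$ attains this value.

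*The lower bound on $r^D$.* Put $r=ke^{-k}$ and $m(f)=\min\{f,K(1-f)\}$. Let $F_s=(1-f_s,f_s/2,f_s/2)$, where
$$f_s=re^s\quad(s\le k),\qquad f_s=1-(1-k)e^{-K(s-k)}\quad(s\ge k).$$
Then $\dot f_s=m(f_s)$. By (8),
$$\Lambda(F_s,\dot F_s)=\min_{\mathcal D}\{(1-f_s)L(0)+f_sl+\dot f_sz\}\ge m(f_s).$$
The value of this curve is therefore at least
$$rk+e^{-k}\frac{K(1-k)}{K+1}=rk+r(1-k)=r.$$

*The upper bound on $r^D$.* Let $\alpha(f)$ equal $0$ on $[0,r]$, $\ln(f/r)$ on $[r,k]$, and $k$ on $[k,1]$. Let $\psi(f)=\int_0^f\alpha(y)\,dy$, a convex function.

For each $f\in[0,1]$, form a profile with weight $\alpha(f)$ on Discount. Put the remaining weight on Rotation if $f\le k$ and on Exclusion if $f\ge k$, including both versions at $f=k$. Then add the fee $f\alpha(f)-\psi(f)\in[0,1]$ to all prices. These profiles form a compact set.

An agent with $F(1)+F(2)=f$ receives $\psi(f')+\alpha(f')(f-f')$ from the profile indexed by $f'$. By convexity, $f'=f$ is optimal and gives him $\psi(f)\ge0$.

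The regret is $\psi(f)+(1-\alpha(f))m(f)$. It equals $f$ on $[0,r]$, and it is continuous with derivative zero on $(r,k)$ and on $(k,1)$. It is therefore at most $r$, so we have an $r$-menu. ∎

## Appendix C. Proof of Theorem 3

If $r^C=r^R$, Theorem 2 gives $r^D=r^R$. Conversely, suppose $r^D=r^R=r$. Let $\mu$ be least favorable with full support, and let $\mathcal M$ be an $r$-menu.

*Step 1: a single-round optimum.* Every element of $\mathcal C$ is the profile of a randomized mechanism. For each $\theta$, take an element satisfying (4) at $\delta_\theta$, and assign to $\theta$ the lottery and utility that it receives there. Call the resulting pair $(\bar U,\bar L)$.

Then $\bar U(\theta)=\max_{\mathcal M}U(\theta)\ge0$. Because $\bar U\ge U$ for every element of $\mathcal M$, the assignment satisfies (2). Also, $\bar U+\bar L\le r$ in every coordinate. Since $\mu$ is least favorable and has full support, equality holds throughout. Hence $(\bar U,\bar L)$ solves the linear program that minimizes $\mu\cdot(U+L)$ subject to (2) and $U\ge0$.

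*Step 2: duality.* Write optimal multipliers for (2) as $\mu(\theta)Q(\theta,\theta')\ge0$ for $\theta\ne\theta'$, and choose the diagonal of $Q$ so that its rows sum to zero. Let $\nu\ge0$ be the multipliers for $U\ge0$. The Lagrangian is
$$(\mu-\mu Q-\nu)\cdot U+\sum_\theta\mu(\theta)\Big[\ell(\theta,x(\theta))+\sum_{\theta'}Q(\theta,\theta')v(\theta',x(\theta))\Big].$$
Thus $\nu=\mu-\mu Q$, so $\nu$ is a probability vector.

By (2), the bracket at $\theta$ is at most $(L+QU)(\theta)$. The optimal solution minimizes each bracket, and complementary slackness makes this bound tight for it. Therefore
$$L+QU\ge\bar L+Q\bar U\quad\text{for every profile},\qquad\nu\cdot\bar U=0.\tag{9}$$

*Step 3: a curve.* Let $F_s=\nu e^{sQ}$. Its support is the same for all $s>0$, and $\int_0^\infty e^{-s}F_s\,ds=\nu(I-Q)^{-1}=\mu$. Hence $F_s$ has full support for $s>0$.

Choose $(U_s,L_s)$ satisfying (4) at $F_s$, and set
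$$h(s)=F_s\cdot\bar U-W(F_s)=F_s\cdot(\bar U-U_s).$$
The function $h$ is Lipschitz, and $h(0)\le0$ by (9). For almost every $s$, the envelope theorem, (9), and (4) give, in turn,
$$h'(s)=F_s\cdot Q(\bar U-U_s)\le F_s\cdot(L_s-\bar L)\le F_s\cdot(\bar U-U_s)=h(s).$$
It follows that $h\le0$.

Fix $s>0$. Since $U_s\le\bar U$ and $F_s$ has full support, $U_s=\bar U$. Now (9) gives $L_s\ge\bar L$, while (4) gives $F_s\cdot L_s\le F_s\cdot\bar L$. Thus $(\bar U,\bar L)=(U_s,L_s)\in\mathcal C$, and $r^C=r$.

*Step 4: the hypothesis is needed.* Start from Example 1 and put $r=ke^{-k}$. Add allocations $g$ and $g'$, which the old shocks value at $-3$. Add shocks $3$ and $4$, which value $g$ at $2r$ and $4r$, respectively, and everything else at zero.

If shock $3$ receives $g$ with probability $q$ and $U\ge0$, then $L(3)=2r(1-q)$ and $U(4)\ge2rq$. Hence $r^R\ge r$. The inequality $z\ge0$ and the alternatives in (8) remain valid, so $r^C\ge k>r$.

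To each list in the menu of Appendix B.2, append $g'$ at price zero and $g$ at price $2r$ or $4r$, with equal weights. The old prices are nonnegative, and the old shocks obtain at least $-2$ from every list. Each group of shocks is therefore willing to ignore the other group's options.

Shocks $3$ and $4$ each generate regret $r$, and they receive the same utilities in every element of the menu. The agent's choice thus depends only on the relative probabilities of the old shocks, and the result is an $r$-menu. Therefore $r^R=r^D=r<r^C$. ∎

## Appendix D. Proofs for Section 6

### D.1. Proof of Theorem 4

*Lower bound.* Choose a pure best response as in Appendix A.1, now counting the cost of flips. We may assume that the number $N$ of flips has finite expectation.

Let a history $h$ record past shocks and past outcomes. There are countably many histories, since there are countably many finite strings of flips. Let $x_h(\theta)$ be the conditional law of $x_t$, and $U_h(\theta)$ the conditional expected total utility, given $h$ and $\theta_t=\theta$. The current shock is independent of the history and of past flips. The deviation used in Appendix A.1 therefore shows that $(x_h,U_h)$ satisfies (2).

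Given the whole shock sequence, the possible strings of flips form a prefix-free set, and a string of length $n$ has probability $2^{-n}$. The entropy of the string thus equals its expected length. The string determines the outcomes, so the chain rule gives
$$\mathbb EN\ge\sum_t\mathbb E\,H(x_{h_t}(\theta_t)),$$
where $h_t$ is the history before Round $t$.

Hence Lemma 1 holds with $\mathcal C_\beta$ in place of $\mathcal C$, on taking $w$ to be expected utility given the shocks. Its martingale increments are averages of the quantities $U_h(\theta_t)-F\cdot U_h$, so they remain bounded by $2M$. The proof of Lemma 2 is unchanged.

*Upper bound.* Regard a lottery $x$ as an allocation with production cost $\beta H(x)$. The normalized set of profiles is compact, has $L\ge0$, and contains $(\bar v,0)$. The proofs of (R), Lemmas 3 and 4, and the comparison of $r^D$ with $r^C$ therefore apply, with constants that may depend on $\beta$.

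It remains to sample the lotteries at their entropy cost. We use the interval algorithm of Han and Hoshi (1997). Treat the flips as the binary digits of a uniform variable $\xi$, and start with the interval $[0,1]$. In each round, split the current interval in proportion to the chosen lottery, and read digits until the piece containing $\xi$ is determined. Given the agent's information, $\xi$ is uniform on the current interval, so every lottery is exact under every strategy.

Conditional on a final interval of length $\lambda$, the event $N>n$ requires $\xi$ to lie within $2^{-n}$ of an endpoint. Its probability is at most $2^{1-n}/\lambda$. Summing over $n$ and averaging gives
$$\mathbb EN\le\mathbb E\log_2(1/\lambda)+4.$$
The first term is the expected total entropy of the chosen lotteries, so the additional cost is at most $4\beta$.

*Part 1.* Fix a full-support $F$ and $d\in Z$. As $\beta\to\infty$, the entropies of the mechanisms attaining $\Lambda_\beta(F,d)$ tend to zero. Their normalized limit points are deterministic, so $\Lambda_\beta(F,d)\uparrow\Lambda(F,d)$. Full-support curves suffice in (3) by Appendix A.2, and monotone convergence gives $r^D_\beta\uparrow r^D$.

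A mechanism with $o(T)$ expected flips has regret, excluding their cost, of at least $Tr^D_\beta-o(T)$ for every fixed $\beta$. Let $\beta\to\infty$.

*Part 2.* Take the symmetric curve with $f_s=\delta(1-e^{-s}/2)$, where $0<\delta<1$. In the notation of Appendix B.2, $\Lambda_\beta(F_s,\dot F_s)$ is the minimum of
$$(1-f_s)L(0)+f_sl+\dot f_sz+\beta\sum_\theta F_s(\theta)H(x(\theta))$$
over solutions of (2). All terms are nonnegative, and the mechanism of Example 1 makes the sum at most $\beta$. As $\beta\to0$, the minimizers therefore satisfy $L(0),l,z\to0$.

At any normalized limit point, both high shocks receive $c$, all three utilities are equal, and shock $0$ receives a lottery over $a$ and $b$. Constraint (2) forces that lottery to be fair. Hence $\liminf_{\beta\to0}\Lambda_\beta(F_s,\dot F_s)/\beta\ge1-\delta$. Fatou's lemma, followed by $\delta\to0$, gives $\liminf_{\beta\to0}r^D_\beta/\beta\ge1$.

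A mechanism with regret $o(T)$ must satisfy $\beta\sup_F\mathbb EN\ge Tr^D_\beta-o(T)$ for every fixed $\beta$. The claim follows. ∎

### D.2. Proof of Proposition 3

Restricting nature to finite subsets of $\Theta$ gives both lower bounds.

For the upper bounds, take a finite $\delta$-net of $\Theta$ in the maximum norm, and round each shock to a nearest point of the net. For the resulting finite game, use either the menu of Lemma 3 or a single profile attaining its value of $r^C$. In both cases $\|U\|_\infty\le3M$, so the price bound $B$ in Appendix A.4 does not depend on the net.

Rounding changes every value, and hence $\bar v$, by at most $\delta$. Thus (5) and (6) hold with $W$ evaluated at the rounded distribution and with $\epsilon=(C_0+1)/T+\delta$. The rest of Appendix A.4 applies. Letting first $T\to\infty$ and then $\delta\to0$ proves both limits.

The inequalities follow by taking suprema over finite subsets in Theorem 2. ∎
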